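# Optimal latency of low rank approximation with subquadratic messages, for every balanced data layout

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, how many communication steps $P$ processors need to compute a rank-$k$ approximation of an $n\times n$ matrix whose spectral error, or whose leading singular values, are within a factor $1+\varepsilon$ of optimal. If each processor sends one message of at most $n^{2-\eta}$ bits per step, the answer is $\Theta(\log P\,\log n/\operatorname{arccosh}(1+\varepsilon))$. This holds for $P_0\le P\le n^c$, $n^{-c}\le\varepsilon\le P^c$ and $k\le n^{1-2\eta}$, with constants depending only on $\eta$. The lower bound applies to all randomized algorithms, with unlimited local computation and data dependent destinations. It covers every balanced partition of the entries, and allows up to $P^{1/3-\eta}$ copies of each part. On a vertex-transitive network, without replication and for $\varepsilon\le1$, the factor $\log P$ is replaced by the diameter. Block Krylov iteration attains both bounds.

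## 1 Introduction

This paper studies the number of messages needed to compute an accurate low rank approximation in parallel. Given $A\in\mathbb R^{n\times n}$, one seeks $Q\in\mathbb R^{n\times k}$ with orthonormal columns such that $A_k=QQ^TA$ is nearly as good as the truncated singular value decomposition. The two usual requirements are

$$\sigma_i(A)\le(1+\varepsilon)\,\sigma_i(A_k),\qquad 1\le i\le k,\tag{1}$$

$$\|A-A_k\|_2\le(1+\varepsilon)\,\sigma_{k+1}(A).\tag{2}$$

We allow $\varepsilon$ to be large. For example, strong rank revealing QR [14] gives both with a factor of order $\sqrt{kn}$.

Existing algorithms trade accuracy for latency. Tournament pivoting [11] uses $\log_2P$ messages on a matrix distributed by columns. Beaupère and Grigori [7] extend it to a two-dimensional grid, with $O(\log^2P)$ messages and a stated factor that grows with $n$ and with $k^{\log_2P}$. They leave for future work the trade-off between performance and accuracy offered by other reduction trees. Block Krylov iteration [17] reaches any $\varepsilon\le1$, but it performs $O(\log n/\sqrt\varepsilon)$ global reductions of $\log P$ steps each. It is natural to ask whether another layout, tree or reduction operator could combine this accuracy with the latency of a tournament.

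Published lower bounds do not decide this. Those of communication avoiding linear algebra [1, 4, 21] concern a prescribed set of arithmetic operations. Krylov methods are known to be nearly optimal in their number of matrix-vector products [3, 20, 24], but a processor can do much more with its entries than multiply them by vectors. The closest result we know is due to Kacham and Woodruff [15]. They show that obtaining (2) with $\varepsilon=1$ from $n^{2-\eta}$ *linear* measurements per round takes $\Omega(\log n/\log\log n)$ rounds. Bounds for general protocols, such as [8], concern the volume of communication.

We prove a tight bound for arbitrary algorithms. The entries are partitioned into parts of at most $\phi n^2$ entries. Each processor holds at most one part, and each part is held by between one and $r$ processors. Section 2.2 gives the rest of the model.

**Theorem 1.** *For every $\eta\in(0,1/10]$ there are $c>0$ and $P_0$ with the following property. Let*

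$$P_0\le P\le n^c,\qquad n^{-c}\le\varepsilon\le P^c,\qquad 1\le k\le n/2,\qquad \alpha=\operatorname{arccosh}(1+\varepsilon).$$

*Consider an algorithm that runs for $L$ steps with messages of at most $n^{2-\eta}$ bits. Suppose that on every input, with probability at least $2/3$, it achieves at least one of (1) and (2).*

*(a) On a fully connected machine with $r^2\phi\le P^{-\eta}$, we have $L\ge c\log P\,\log n/\alpha$.*

*(b) On a connected vertex-transitive network of diameter $\Delta$, with $r=1$, $\phi\le2/P$ and $\varepsilon\le1$, we have $L\ge c\,\Delta\log n/\alpha$.*

*(c) If $k\le n^{1-2\eta}$, Algorithm 1 achieves both (1) and (2) and matches these bounds up to a constant factor.*

We have $\alpha\asymp\sqrt\varepsilon$ for $\varepsilon\le1$ and $\alpha\asymp\log(1+\varepsilon)$ for $\varepsilon\ge1$. Under the hypotheses of (a), a constant factor therefore costs $\Omega(\log P\log n)$ steps. An algorithm whose latency depends only on $P$, as that of a tournament does, must lose a factor $P^c$ for large $n$.

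A balanced layout has $\phi=O(r/P)$. Part (a) thus covers 1D, 2D, cyclic, irregular and randomly chosen layouts, and 2.5D replication with $r\le P^{1/3-\eta}$. Some limit on message length is necessary, since otherwise one processor could gather $A$ in $\log_2P$ steps.

As in [15, 20], the hard input is a Gaussian matrix with a planted rank-one term. We measure, coordinate by coordinate, the Fisher information that the messages from each part carry about the planted vectors. Fisher information is used for distributed estimation in [6]. Our main step shows that for *any* protocol with short messages, these quantities are bounded by the linearized recursion of belief propagation. Recursions of this kind were known to bound first order methods [10]. The recursion then shows that information grows slowly unless it is passed to many processors.

Section 2 gives the model and the results we cite. Section 3 proves the inequality for one part, and Section 4 derives the lower bounds. Section 5 gives the matching algorithm and its cost.

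## 2 Notation, model and background

### 2.1 Notation

- $|x|$ is the Euclidean norm, $\|X\|$ is the spectral norm, and $\langle X,Y\rangle=\operatorname{tr}X^TY$.
- $\circ$ is the entrywise product and $\mathbf 1$ is the vector of ones. Squares, positive parts $x_+$ and inequalities between vectors are entrywise.
- $\mathrm{KL}$ is the relative entropy.
- $a\lesssim b$ means $a\le n^{Cc}b$ for an absolute constant $C$. We take $c$ small in terms of $\eta$, and then $P_0$ large, so that $n$ is large.
- $a\approx b$ means $|a-b|\lesssim n^{1-\eta/4}$.
- For vectors or scalars, $x\trianglelefteq y$ means $\|(x-y)_+\|_1\lesssim n^{1-\eta/4}$.

### 2.2 Parallel model

The input is an integer matrix with entries of absolute value at most $n^3$. Processors share random bits and have unlimited memory and computing power. The layout may depend on the random bits, but not on the input.

On a *fully connected machine*, each processor may in each step send one message to a processor of its choice, and may receive any number of messages. On a *network*, each processor may in each step send a message to every neighbor.

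The range of $Q$ must be determined by the random bits and the collection of all messages. No single processor has to know it: a processor that holds a piece of the answer can write that piece in a final message. In particular, a column selection algorithm can write out the selected columns.

### 2.3 Background on Gaussian matrices and Gaussian channels

The first result combines the spectral bound of [5] with Lehner's formula [16] for the edge of the free model.

**Theorem 2** ([5, 16]). *Let $X=A_0+\sum_i\gamma_iA_i$, with $A_i$ symmetric of order $N$ and $\gamma_i$ independent standard Gaussians. Let $\sigma^2=\|\sum_{i\ge1}A_i^2\|$, and let $\nu^2$ be the norm of the covariance matrix of the entries of $X$. For every positive definite $Z$ and $t\ge0$, with probability at least $1-e^{-t^2}$,*

$$\lambda_{\max}(X)\le\lambda_{\max}\Big(Z^{-1}+A_0+\sum_{i\ge1}A_iZA_i\Big)+C\big(\sqrt{\sigma\nu}\,\log^{3/4}N+\nu t\big).$$

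Next, let $\xi$ be a random vector with finite second moment. We observe $Y(t)=t\xi+W(t)$, where $W$ is an independent Brownian motion.

**Theorem 3** ([23]). *If $\pi'\ll\pi$ are two such laws for $\xi$, then*

$$\int_0^\infty E_{\pi'}\big|E_{\pi'}[\xi\mid Y(t)]-E_\pi[\xi\mid Y(t)]\big|^2\,dt=2\,\mathrm{KL}(\pi'\|\pi).$$

We also use the following standard facts.

- The process $E[\xi\mid Y(t)]$ is a martingale with quadratic variation $\int\|\operatorname{Cov}(\xi\mid Y(t))\|_F^2\,dt$. The mutual information of $\xi$ and $Y(t)$ is at most $tE|\xi|^2/2$. Using such an observation to reduce covariances is an idea from [12, 13].
- For $q\ge2$, the square root of the quadratic variation of a vector martingale has $L^q$ norm at most $q$ times that of its final value [9].
- Any law $\pi$ can be coupled with the standard Gaussian law $\gamma$ at mean squared distance at most $2\,\mathrm{KL}(\pi\|\gamma)$ [22].

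## 3 Information carried by the messages of one part

### 3.1 A spiked matrix and its scores

Throughout this section we assume

$$P\lesssim1,\qquad 1<\lambda\lesssim1,\qquad \lambda^{14}\phi\le10^{-4}.\tag{3}$$

There are at most $P$ parts, so $\phi\ge1/P$. Let $G\in\mathbb R^{n\times n}$ and $u,v\in\mathbb R^n$ have independent standard Gaussian entries, and set

$$A=G+\mu\,uv^T,\qquad \mu=\lambda/\sqrt n,\qquad \theta=[u;v].\tag{4}$$

We write $\mathbb P$ for this law. It does not depend on the layout.

We work with the symmetric matrix $H=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$. For a part $e$, let $M_e$ be the symmetric 0/1 matrix that marks its entries in $H$. Define $G_e$ and $T_e$ by

$$H_e=M_e\circ H=G_e+\mu M_e\circ\theta\theta^T,\qquad T_e=\mu^2M_e,$$

and let $T=\sum_eT_e$. Counting entries gives

$$T\mathbf 1=\lambda^2\mathbf 1,\qquad T_fT_e\mathbf 1\le TT_e\mathbf 1\le\lambda^4\phi\,\mathbf 1\quad\text{for all parts }e,f.\tag{5}$$

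It follows that $(I-T_e)^{-1}\mathbf 1=\sum_{l\ge0}T_e^{2l}(\mathbf 1+T_e\mathbf 1)\le4\lambda^2\mathbf 1$. We define the symmetric, entrywise nonnegative matrix

$$R_e=T_e(I-T_e)^{-1},\qquad\text{which satisfies}\quad R_e\mathbf 1\le4\lambda^2T_e\mathbf 1.\tag{6}$$

Let $p(H_e\mid\theta)$ be the density of the entries of part $e$ given $\theta$. The score of this part is

$$g_e=\nabla_\theta\log p(H_e\mid\theta)=\mu G_e\theta=\mu H_e\theta-\operatorname{diag}(T_e\theta^2)\,\theta.\tag{7}$$

Given $\theta$, the $g_e$ are independent centered Gaussian vectors with covariances

$$F_e=\operatorname{diag}(T_e\theta^2)+T_e\circ\theta\theta^T.$$

The Jacobian of $g_e$ in $\theta$, at fixed $H_e$, is $J_e=\mu G_e-F_e$.

We say that a random variable *has size $a$* if its $L^q(\mathbb P)$ norm is $\lesssim q^Ca$ for all $q\ge2$. Sizes multiply, and they are preserved by conditional expectation. By hypercontractivity, a Gaussian polynomial of bounded degree has the size of its $L^2$ norm. The variables $|\theta|$, $\|G_e\|$ and $|g_e|$ have size $\sqrt n$, while $\|F_e\|$ and $\|J_e\|$ have size $1$.

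### 3.2 The resolvent of one part

Let $D_e=\operatorname{diag}(T_e\mathbf 1)$. The matrix $I+D_e-\mu H_e$ is the analogue, for one part, of the Bethe Hessian [18]. We need a regularized version of its inverse.

Put $\kappa=1/(60\lambda^2)$. For symmetric $X$, let $\Sigma_e(X)$ be the function $x\mapsto1/\max(1-x,\kappa)$ applied to $\mu X-D_e$, and let $B_e=\Sigma_e-I$. Then $\|\Sigma_e\|\le1/\kappa$, and $\Sigma_e$ is $\mu\kappa^{-2}$-Lipschitz in the Frobenius norm.

**Lemma 1.** *(a) With probability at least $1-\exp(-n^{1/5})$,*

$$\lambda_{\max}(\mu G_e-D_e)\le1-2\kappa\qquad\text{and}\qquad\lambda_{\max}(\mu H_e-D_e)\le1-\kappa.$$

*(b) Let $\omega\in[0,1]^{2n}$, $\Omega=\operatorname{diag}(\omega)$ and $B=B_e(G_e)$. Then*

$$\|EB\|_F\lesssim1,\qquad\|E[B\Omega B]-\operatorname{diag}(R_e\omega)\|_F\lesssim1.$$

*Proof.* (a) Let $y=(\mathbf 1+4T_e\mathbf 1)/(5\lambda^2)$. By (3) and (5), we have $12\kappa\mathbf 1\le y\le\mathbf 1$ and $T_ey\le y/4$. Apply Theorem 2 to $\mu G_e-D_e$ with $Z=I+\operatorname{diag}(y)$. The matrix on its right side is diagonal, with entries

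$$\frac1{1+y_a}+(T_ey)_a\le1-\frac{y_a}2+\frac{y_a}4\le1-3\kappa.$$

Here $\sigma\le\lambda$ and $\nu\le\sqrt2\mu$. For $t=n^{1/4}$ the error term is $\lesssim n^{-1/4}$, and hence below $\kappa$.

The sum of $u_a^2v_b^2$ over the entries of the part has mean at most $\phi n^2$ and variance $O(n^3)$. By hypercontractivity, it exceeds $2\phi n^2$ with probability at most $\exp(-n^{1/4-O(c)})$. Otherwise, $\mu\|H_e-G_e\|\le\lambda^2\sqrt{2\phi}\le\kappa$.

(b) Write $\Sigma=\Sigma_e(G_e)$ and $Z=\Sigma\Omega\Sigma$. Conjugation by a diagonal sign matrix preserves the law of $G_e$, so $E\Sigma=\operatorname{diag}(s)$ and $EZ=\operatorname{diag}(z)$ for some vectors $s,z$. By the Gaussian Poincaré inequality, every entry of $\Sigma$ and $Z$ has variance $\lesssim1/n$.

On the event in (a), whose complement contributes negligibly to the expectations below,

$$(I+D_e-\mu G_e)\Sigma=I,\qquad(I+D_e-\mu G_e)Z=\Omega\Sigma.$$

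Take the $(a,a)$ entries and use Gaussian integration by parts. Up to negligible terms,

$$(1+(D_e)_{aa})s_a-\sum_b(T_e)_{ab}E[\Sigma_{aa}\Sigma_{bb}+\Sigma_{ab}^2]=1,$$

$$(1+(D_e)_{aa})z_a-\sum_b(T_e)_{ab}E[Z_{aa}\Sigma_{bb}+\Sigma_{aa}Z_{bb}+2\Sigma_{ab}Z_{ab}]=\omega_as_a.$$

The off-diagonal terms contribute $\lesssim1/n$, because $(T_e)_{ab}\le\mu^2$ and the rows of $\Sigma$ and $Z$ have norm $\lesssim1$. The other expectations factor, with error $\lesssim1/n$.

The first equation therefore reads $s-\mathbf 1=s\circ T_e(s-\mathbf 1)$, up to entries $\lesssim1/n$. Substitute it into itself once, and use $0\le s_a\le1/\kappa$, (5), and $\kappa^{-2}\lambda^4\phi\le1/2$. This gives $\|s-\mathbf 1\|_\infty\lesssim1/n$.

The second equation now reads $z-T_ez=\omega$, to the same accuracy. Finally, $E[B\Omega B]=\operatorname{diag}(z-2\omega\circ s+\omega)$ and $(I-T_e)^{-1}\omega-\omega=R_e\omega$. □

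### 3.3 Conditioning on messages

A *protocol* is a deterministic algorithm in which it is fixed in advance who sends each message and who sees it at what time. We consider a protocol whose messages have total length $\lesssim n^{2-\eta}$.

A set $\mathcal C$ of messages is *closed* if, with each message, it contains all those that the sender had seen when sending it. Prescribing the values of the messages in a closed set imposes a separate condition $H_e\in\mathcal S_e$ on each part. The set $\mathcal S_e$ is determined by the messages of $\mathcal C$ sent by holders of $e$, and by what those holders had seen.

To handle data dependent destinations later, we allow conditioning on an unlikely event. Fix an event $\mathcal E$ determined by $A$, with $\mathbb P(\mathcal E)\ge e^{-\Lambda}$ and $1\le\Lambda\lesssim1$. Let $\mathbb Q=\mathbb P(\cdot\mid\mathcal E)$. By Hölder's inequality with exponent $\Lambda$, a variable $Z$ of size $a$ satisfies $E_{\mathbb Q}Z^2\lesssim a^2$.

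Let $\delta=n^{-\eta/2}$. With independent Brownian motions $W_e$, define

$$Y_e(t)=tg_e+W_e(t),\qquad0\le t\le\delta.$$

These observations are used only in the analysis. For a closed set $\mathcal C$, let $\mathcal F_t$ be generated by $\theta$, the messages in $\mathcal C$, and all the $Y_e$ up to time $t$. Under $\mathbb P$ and given $\mathcal F_t$, the parts are independent, and $H_e$ has density proportional to

$$1_{\mathcal S_e}(H_e)\;p(H_e\mid\theta)\;\exp\big(-|Y_e(t)-tg_e|^2/2t\big).\tag{8}$$

We set

$$h_e=E_{\mathbb P}[g_e\mid\mathcal F_t],\qquad C_e=\operatorname{Cov}_{\mathbb P}(g_e\mid\mathcal F_t).$$

Let $\mathbf E$ denote expectation under $\mathbb Q$, averaged over $t$ uniform in $[0,\delta]$. The *information vector* of part $e$ is

$$j_e(\mathcal C)=\mathbf E[h_e^2]\in\mathbb R_+^{2n}.$$

By (8), it depends on $\mathcal C$ only through the messages sent by holders of $e$. From now on $B_e$ means $B_e(H_e)$.

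**Lemma 2.** *(a) $\mathbf E\|C_e\|_F^2\lesssim n/\delta$.*

*(b) Let $\psi$ be a vector determined by $\mathcal F_t$, or by $\mathcal F_t$ and $H_e$ for some $e\ne f$. If $\mathbf E|\psi|^2\lesssim n$, then $\mathbf E\langle\psi,g_f\rangle\approx\mathbf E\langle\psi,h_f\rangle$.*

*(c) Let $U$ be a set of parts and $h_U=\sum_{f\in U}h_f$. Let $K$ be symmetric with $\|K\|\lesssim1$, and either constant or a function of $H_e$ for some $e\notin U$. Then*

$$\mathbf E\,h_U^TKh_U\approx\sum_{f\in U}\mathbf E\langle K,F_f-C_f\rangle.$$

*(d) Let $V$ be a matrix determined by $\mathcal F_t$, with $\mathbf E\|V\|_F^2\lesssim n/\delta$. For $\omega$ and $\Omega$ as in Lemma 1,*

$$\mathbf E\langle B_e,V\rangle\approx0,\qquad\mathbf E\langle B_e\Omega B_e,V\rangle\approx\mathbf E\langle\operatorname{diag}(R_e\omega),V\rangle.$$

*Proof.* (a) Under $\mathbb P$, the martingale $h_e$ has quadratic variation $\int_0^\delta\|C_e\|_F^2\,dt$, and its final value has size $\sqrt n$. By Burkholder's inequality [9], the integral has size $n$.

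(b) Condition on $\theta$ and the messages in $\mathcal C$, and also on $H_e$ in the second case. Apply Theorem 3 to the conditional laws of the stacked vector $g$ of all scores under $\mathbb Q$ and under $\mathbb P$. Their average relative entropy is at most $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\Lambda$. By conditional independence, the posterior mean of $g_f$ under $\mathbb P$ is $h_f$ in both cases. If $h_f'$ is the posterior mean under $\mathbb Q$, we get $\mathbf E|h_f'-h_f|^2\le2\Lambda/\delta$. Since $\mathbf E\langle\psi,g_f\rangle=\mathbf E\langle\psi,h_f'\rangle$, the error is $\lesssim\sqrt{n/\delta}$.

(c) Let $g_U=\sum_{f\in U}g_f$ and $Z=g_U^TKg_U-\sum_{f\in U}\langle K,F_f\rangle$. Given $\theta$ and $K$, this is a centered Gaussian quadratic form with variance at most $2\|K\|_F^2\|\sum_{f\in U}F_f\|^2$. Thus $Z$ has size $\sqrt n$. So does its conditional expectation given $\mathcal F_t$ and $K$. By conditional independence, that expectation equals $h_U^TKh_U-\sum_{f\in U}\langle K,F_f-C_f\rangle$.

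(d) By the chain rule, the average relative entropy of the $\mathbb Q$-law of $G$ given $\mathcal F_t$, with respect to the standard Gaussian law, is at most

$$\Lambda+\log\#\{\text{values of the messages}\}+\delta\,E_{\mathbb Q}|g|^2/2\;\lesssim\;n^{2-\eta}.$$

Let $K$ be either $B_e$ or $B_e\Omega B_e$, viewed as a matrix function. Its Lipschitz constant is $\lesssim n^{-1/2}$. The coupling inequality [22] therefore gives

$$\mathbf E\big\|E_{\mathbb Q}[K(G_e)\mid\mathcal F_t]-E_{\mathbb P}K(G_e)\big\|_F^2\lesssim n^{1-\eta}.$$

Moreover, $\|K(H_e)-K(G_e)\|_F$ has size $1$, since $\|H_e-G_e\|_F\le\mu|\theta|^2$. Lemma 1(b) and the Cauchy–Schwarz inequality bound the error by $\lesssim\sqrt{n^{1-\eta}\cdot n/\delta}=n^{1-\eta/4}$. □

Part (d) is the only place where the length of the messages matters.

### 3.4 The inequality for one part

The next theorem says that the holders of a part can reveal information about $\theta$ only in proportion to the information that the other parts have supplied.

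**Theorem 4.** *Assume (3), and let the protocol and the event $\mathcal E$ be as in Section 3.3. For every closed set $\mathcal C$ and every part $e$,*

$$j_e(\mathcal C)\;\trianglelefteq\;R_e\sum_{f\ne e}j_f(\mathcal C).\tag{9}$$

*If $\mathcal C\subseteq\mathcal C'$ are both closed, then $j_e(\mathcal C)\trianglelefteq j_e(\mathcal C')$.*

*Proof.* It suffices to test each inequality against an arbitrary fixed $\omega\in[0,1]^{2n}$. Let $\Omega=\operatorname{diag}(\omega)$. By Lemma 2(b),

$$\langle\omega,j_e\rangle=\mathbf E\langle\Omega h_e,h_e\rangle\approx\mathbf E\langle\Omega h_e,g_e\rangle.\tag{10}$$

Let $h_e'$ be the posterior mean associated with $\mathcal C'$. By Lemma 2(b) for $\mathcal C'$, the right side is $\approx\mathbf E\langle\Omega h_e,h_e'\rangle\le\frac12\langle\omega,j_e(\mathcal C)+j_e(\mathcal C')\rangle$. This proves the second assertion.

*Step 1: inserting the resolvent.* By (7), $g_e=(\mu H_e-D_e)\theta+\zeta$, where $\zeta=\operatorname{diag}(T_e(\mathbf 1-\theta^2))\theta$. The norm $|\zeta|$ has size $1$. On the event of Lemma 1(a) we have $\Sigma_e=(I+D_e-\mu H_e)^{-1}$, and hence

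$$g_e=B_e(\theta-g_e)+\Sigma_e\zeta.$$

The complement of that event has $\mathbb Q$-probability at most $\exp(\Lambda-n^{1/5})$. With $\Psi=B_e\Omega h_e$, equation (10) becomes

$$\langle\omega,j_e\rangle\approx\mathbf E\langle\Psi,\theta-g_e\rangle.\tag{11}$$

*Step 2: integration by parts in $\theta$.* Fix $t>0$, $A$ and all $Y_f(t)$. This fixes $B_e$, the sets $\mathcal S_f$ and the indicator of $\mathcal E$. The logarithm of the conditional density of $\theta$ has gradient $-\theta+\sum_f(g_f+J_fW_f(t))$, where $W_f(t)=Y_f(t)-tg_f$. By (8), $h_e$ is smooth in $\theta$, with Jacobian

$$\nabla h_e=E_{\mathbb P}[J_e\mid\mathcal F_t]+C_e+\operatorname{Cov}_{\mathbb P}(g_e,J_eW_e(t)\mid\mathcal F_t).\tag{12}$$

All the terms involved are integrable, so integration by parts gives

$$\mathbf E\langle\Psi,\theta-g_e\rangle=\sum_{f\ne e}\mathbf E\langle\Psi,g_f\rangle+\sum_f\mathbf E\langle\Psi,J_fW_f(t)\rangle+\mathbf E\operatorname{tr}(B_e\Omega\nabla h_e).$$

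The norm $|J_fW_f(t)|$ has size $\sqrt{\delta n}$, so the second sum is $\lesssim n\sqrt\delta=n^{1-\eta/4}$ in absolute value. The same bound holds for the contribution of the last term of (12), by the conditional Cauchy–Schwarz inequality. The first two terms of (12) are determined by $\mathcal F_t$ and have mean squared Frobenius norm $\lesssim n/\delta$. Their contribution is $\approx0$ by Lemma 2(d).

Let $U$ consist of all parts other than $e$. Applying Lemma 2(b) to the first sum, we obtain from (11)

$$\langle\omega,j_e\rangle\approx\mathbf E\langle\Omega h_e,B_eh_U\rangle\le\tfrac12\langle\omega,j_e\rangle+\tfrac12\mathbf E\,h_U^TB_e\Omega B_eh_U.\tag{13}$$

*Step 3: averaging the resolvent.* Apply Lemma 2(c) to $U$, then Lemma 2(d) with $V=F_f-C_f$, and then Lemma 2(c) to each single part. This gives

$$\begin{aligned}\mathbf E\,h_U^TB_e\Omega B_eh_U&\approx\sum_{f\ne e}\mathbf E\langle B_e\Omega B_e,F_f-C_f\rangle\\&\approx\sum_{f\ne e}\mathbf E\langle\operatorname{diag}(R_e\omega),F_f-C_f\rangle\approx\sum_{f\ne e}\langle R_e\omega,j_f\rangle.\end{aligned}$$

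Since $R_e$ is symmetric, this and (13) prove (9). □

## 4 Lower bounds on latency

### 4.1 Growth of information in one round

We group the steps into *rounds*, and we strengthen the protocol by showing all messages to all processors at the end of each round. Let $\Pi_i$ be the set of messages of the first $i$ rounds.

For round $i+1$, let $\mathcal C_e$ be the smallest closed set that contains $\Pi_i$ and all messages sent in this round by holders of $e$. Write $f\to e$ if $f\ne e$ and $\mathcal C_e$ contains a message sent in this round by a holder of $f$. The protocol has *reach* $D\ge1$ if, in each round and for each $e$, at most $D$ parts $e''$ satisfy $e\to e'\to e''$ for some $e'$.

**Theorem 5.** *Under the hypotheses of Theorem 4, suppose that the protocol has $\rho\lesssim1$ rounds and reach $D$, with*

$$\lambda^{14}D\phi\le10^{-4}.\tag{14}$$

*Then every unit vector $x$ determined by the messages satisfies*

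$$E_{\mathbb Q}\langle x,u\rangle^2\lesssim\lambda^{400\rho}\,n^{1-\eta/4}.$$

*Proof.* We weight the information from part $f$ by the share of each row or column that lies in other parts. Let $w_f=(T-T_f)\mathbf 1$, so that $0\le w_f\le\lambda^2\mathbf 1$. For a family $y=(y_f)$ of nonnegative vectors, set $\|y\|_w=\sum_f\langle w_f,y_f\rangle$. By (6),

$$\sum_{e\ne f}R_e\mathbf 1\le4\lambda^2w_f.\tag{15}$$

Fix $i$, and let $a_e=j_e(\Pi_i)$, $d_e=(j_e(\Pi_{i+1})-a_e)_+$ and $\Phi_i=\|a\|_w$.

*The slack at the start of a round.* Let $z_e=R_e\sum_{f\ne e}a_f-a_e$. By (9), $0\trianglelefteq z_e$. Since $w_e=(I-T_e)\mathbf 1+(\lambda^2-1)\mathbf 1$, we have $R_ew_e=T_e\mathbf 1+(\lambda^2-1)R_e\mathbf 1$. Using $\sum_{e\ne f}T_e\mathbf 1=w_f$ and (15), we find

$$\|z_+\|_w\approx\sum_e\langle w_e,z_e\rangle=(\lambda^2-1)\sum_f\Big\langle\sum_{e\ne f}R_e\mathbf 1,a_f\Big\rangle\le4\lambda^2(\lambda^2-1)\Phi_i.\tag{16}$$

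*Propagation within the round.* We have $j_e(\mathcal C_e)=j_e(\Pi_{i+1})$. If $f\to e$, then $j_f(\mathcal C_e)\trianglelefteq a_f+d_f$ by Theorem 4. For every other $f\ne e$, we have $j_f(\mathcal C_e)=a_f$. Applying (9) to $\mathcal C_e$ therefore gives

$$d_e\trianglelefteq(z_e)_++(\mathcal Ld)_e,\qquad\text{where }(\mathcal Ly)_e=R_e\sum_{f\to e}y_f.\tag{17}$$

By (15), $\|\mathcal Ly\|_w\le4\lambda^4\|y\|_w$. We claim that $\mathcal L^3$ is a contraction. Write $R_{e'}=T_{e'}+R_{e'}T_{e'}$. For any part $e''$, relations (5) and (6) give

$$\sum_{e'}R_{e'}T_{e''}\mathbf 1\le\lambda^4\phi\Big(\mathbf 1+\sum_{e'}R_{e'}\mathbf 1\Big)\le5\lambda^8\phi\,\mathbf 1.$$

Also $R_{e''}w_{e''}\le4\lambda^4T_{e''}\mathbf 1$. For each $e$, at most $D$ parts $e''$ occur in the following sum, so (15) and (14) yield

$$\|\mathcal L^3y\|_w=\sum_{f\to e\to e'\to e''}\langle R_eR_{e'}R_{e''}w_{e''},y_f\rangle\le80\lambda^{14}D\phi\,\|y\|_w\le\tfrac12\|y\|_w.$$

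Substitute (17) into itself twice. The errors grow by a factor $\lesssim1$, because the column sums of $R_e$ are at most $4\lambda^4$. With (16) we obtain

$$\|d\|_w\trianglelefteq2(1+4\lambda^4+16\lambda^8)\|z_+\|_w\trianglelefteq168\lambda^{10}(\lambda^2-1)\Phi_i.$$

By Bernoulli's inequality, $1+168\lambda^{10}(\lambda^2-1)\le\lambda^{400}$. Hence $\Phi_{i+1}\trianglelefteq\lambda^{400}\Phi_i$.

*From information to correlation.* Before any message is sent, $h_e=F_e(I+tF_e)^{-1}Y_e(t)$ has size $\sqrt{\delta n}$, so $\Phi_0\approx0$. It follows that $\Phi_\rho\lesssim\lambda^{400\rho}n^{1-\eta/4}$. By (9) and (15),

$$\sum_e\|j_e(\Pi_\rho)\|_1\trianglelefteq4\lambda^2\Phi_\rho.$$

Pad $x$ with zeros to length $2n$, and let $\psi=xx^T\theta$. Integrate by parts in $\theta$ at fixed $A$, and apply Lemma 2(b) to $\Pi_\rho$:

$$E_{\mathbb Q}\langle x,\theta\rangle^2=1+\sum_eE_{\mathbb Q}\langle\psi,g_e\rangle\approx\sum_e\mathbf E\langle\psi,h_e\rangle\le\tfrac12E_{\mathbb Q}\langle x,\theta\rangle^2+\tfrac P2\sum_e\|j_e(\Pi_\rho)\|_1.$$

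Since $P\lesssim1$, the result follows. □

### 4.2 Proof of Theorem 1(a) and (b)

**The input.** Define $\lambda>1$ by $\lambda+1/\lambda=2(1+9\varepsilon)$. Then $\lambda\le20P^c$. Also $\log\lambda\le3\alpha$, because $\cosh3\alpha\ge1+9\varepsilon$.

Let $m=n-k+1$, and draw an $m\times m$ matrix $A^\circ$ from (4), with $m$ in place of $n$. Clip its entries to $[-n,n]$ and round them to multiples of $n^{-2}$, obtaining $A'$. The input is $n^2A$, where

$$A=A'\oplus nI_{k-1}.$$

We ignore the scaling by $n^2$. The layout induces a partition of $A^\circ$ into parts of at most $4\phi m^2$ entries. We will apply Theorem 5 to $A^\circ$, with $4\phi$ in place of $\phi$.

**Its singular values.** Let $s=2(1+\min(\varepsilon,1))\sqrt m$. Let $\mathcal G$ be the event that $\|G\|\le s-1$ and $|u|,|v|\le2\sqrt m$. By Gaussian concentration, it fails with probability at most $\exp(-n^{1-O(c)})$. On $\mathcal G$ no entry is clipped, $\|A'-A^\circ\|\le1/n$, and

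$$\sigma_2(A')\le s,\qquad\sigma:=\sigma_1(A')\lesssim\sqrt n.$$

With probability $1-o(1)$ we also have

$$\sigma\ge(1+2\varepsilon)s.\tag{18}$$

This is a quantitative form of the usual outlier phenomenon [2], and we recall the short argument. Condition on $v$ and rotate it onto the first axis. Then $A^\circ$ is a standard Gaussian matrix whose first column is multiplied by $b=(1+\mu^2|v|^2)^{1/2}$. Bidiagonalization as in [19] shows that $\sigma_1(A^\circ)$ is the largest eigenvalue of a path with edge weights $b\chi_m,\chi_{m-1},\chi_{m-1},\chi_{m-2},\dots$

With probability $1-o(1)$, the first $\lceil\sqrt m\rceil$ weights, divided by $\sqrt m$, are within $m^{-1/3}$ of $\sqrt{1+\lambda^2},1,1,\dots$ The infinite path with these limiting weights has the eigenvector

$$\big((1+\lambda^2)^{-1/2},\,\lambda^{-1},\,\lambda^{-2},\dots\big)$$

with eigenvalue $\lambda+1/\lambda$. Its tail beyond position $\sqrt m$ has norm at most $\exp(-n^{1/3})$. Using its truncation as a test vector gives $\s�igma_1(A^\circ)\ge(2+18\varepsilon-3m^{-1/3})\sqrt m$. This implies (18), since $(1+2\varepsilon)s\le(2+10\varepsilon)\sqrt m$.

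Let $y$ be the leading left singular vector of $A'$. On $\mathcal G$ we have $\sigma\le s+\mu|v|\,|\langle y,u\rangle|$, so (18) gives

$$|\langle y,u\rangle|\ge2\varepsilon\sqrt m/\lambda.\tag{19}$$

**A correct answer is correlated with $y$.** Assume $\mathcal G$ and (18). Then $\sigma_k(A)=\sigma$ and $\sigma_{k+1}(A)\le s$. Let $\mathcal X$ be the span of the last $k-1$ coordinates. Choose a unit vector $x_0\in\operatorname{range}(Q)$ orthogonal to $\mathcal X$.

If (1) holds, then $\sigma^2/(1+\varepsilon)^2\le|A^Tx_0|^2\le\sigma^2\langle x_0,y\rangle^2+s^2$. Hence

$$\langle x_0,y\rangle^2\ge(1+\varepsilon)^{-2}-(1+2\varepsilon)^{-2}.$$

If (2) holds, then $|(I-QQ^T)y|\le(1+\varepsilon)/(1+2\varepsilon)$. Moreover, each unit vector of $\mathcal X$ is within $(1+\varepsilon)s/n\lesssim n^{-1/2}$ of $\operatorname{range}(Q)$. Thus $QQ^T\mathcal X$ is the orthogonal complement of $x_0$ in $\operatorname{range}(Q)$, and its unit vectors are within $\lesssim n^{-1/2}$ of $\mathcal X$. Since $y\perp\mathcal X$,

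$$\langle x_0,y\rangle^2\ge1-\frac{(1+\varepsilon)^2}{(1+2\varepsilon)^2}-n^{-1+O(c)}.$$

In both cases $|\langle x_0,y\rangle|\ge n^{-O(c)}$. This remains true after rounding $x_0$ to multiples of $n^{-2}$.

**Amplifying the correlation.** Group the algorithm into rounds of $\tau\lesssim1$ steps, with $\tau$ chosen below. At the end, all processors know $x_0$. Append $2l$ rounds that compute the vectors $(A'A'^T)^ix_0$, $i\le l$, exactly. In each such round, one holder of each part sends its contribution to the next product, using $O(nl\log n)$ bits. These rounds contain no arrows $f\to e$.

Let $p_l$ be the Chebyshev polynomial of degree $l$, and let $x$ be the normalization of $p_l(2A'A'^T/s^2-I)x_0$. The polynomial multiplies the component along $y$ by at least $\cosh(2l\alpha)$, and it does not increase the other components. For a suitable $l=O(c\log n/\alpha)$, the vector $x$ is therefore within $\varepsilon/(2\lambda)$ of $y$ or $-y$. By (19),

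$$|\langle x,u\rangle|\ge\varepsilon\sqrt m/\lambda.\tag{20}$$

We may assume $L\le\tau\log n/\alpha$, since otherwise (21) below already holds. The total number of rounds is then $\rho=\lceil L/\tau\rceil+2l\lesssim1$, and the total message length is $\lesssim n^{2-\eta}$.

**Fixing the destinations.** The input law is independent of the random bits. We can therefore fix these bits, and with them the layout, so that the algorithm succeeds with probability at least $2/3$ over the input. With probability at least $1/2$, it succeeds and (18) holds.

On a fully connected machine there are at most $(P+1)^{PL}$ patterns of destinations. On a network we may take a single pattern, by sending empty messages. Hence, for some pattern, the event

$$\mathcal E=\{\text{this pattern occurs, the algorithm succeeds, and (18) holds}\}$$

has probability at least $e^{-\Lambda}$, with $\Lambda=1+PL\log(P+1)\lesssim1$. This event is determined by $A^\circ$.

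Consider the protocol that follows the algorithm but always delivers messages according to this pattern. On $\mathcal E$ the two executions coincide. Under $\mathbb Q$ the event $\mathcal G$ still has probability $1-o(1)$, and so does (20). If (14) holds, Theorem 5 gives

$$\varepsilon^2m/\lambda^2\lesssim\lambda^{400\rho}n^{1-\eta/4}.$$

Thus $1200\,\alpha\rho\ge(\eta/4-O(c))\log n$. Subtract the $2l$ added rounds, and note that $\alpha=O(c\log n)$. For small $c$ we obtain

$$L\ge10^{-4}\,\eta\,\tau\log n/\alpha.\tag{21}$$

**The length of a round.** It remains to choose $\tau$ so that (14), and hence (3), holds.

In case (a), take $\tau=\lceil(\eta/8)\log_2P\rceil$. The number of processors reached from the holders of a part at most doubles in each step, so we can take $D=(r2^\tau)^2$. Then

$$\lambda^{14}D\cdot4\phi=O(P^{14c-3\eta/4}),$$

which is below $10^{-4}$ for small $c$ and large $P_0$.

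In case (b), we have $\lambda\le20$. Take $\tau=\lceil c_1\Delta\rceil$ for a small absolute constant $c_1$. If $\tau=1$, there are no arrows and $D=1$. Otherwise, $D$ is at most the size of a ball of radius $2(\tau-1)$. All balls of this radius have the same size, and at least $1/(5c_1)$ disjoint ones can be centered along a shortest path of length $\Delta$. Thus $D\le5c_1P$. In both cases (14) holds for small $c_1$ and large $P_0$.

Inserting these values of $\tau$ in (21) proves (a) and (b). □

**Corollary 1.** *Fix $\eta\in(0,1/10]$, and let $n$ be large, $k\le n/2$ and $n^{-c}\le\varepsilon\le1$. Suppose that a streaming algorithm has $n^{2-\eta}$ bits of memory, and that its final state determines an answer satisfying (1) or (2) with probability at least $2/3$. Then it needs $\Omega(\log n/\sqrt\varepsilon)$ passes, for every fixed order of the entries and also for a random order.*

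*Proof.* Cut the stream into $P_0$ nearly equal segments and give one to each processor. A pass takes $P_0$ steps, with the memory state as the message. Apply Theorem 1(a). □

## 5 Parallel design and cost of a matching algorithm

The upper bound is block Krylov iteration [17]. We include an analysis because we need finite messages and the whole range of $\varepsilon$.

Let $\beta=(1+\varepsilon)^{1/5}$ and $l=\lceil30\log n/\alpha\rceil$. For $a>0$, let $\varphi_a(x)=x\,p_{2l}(x/a)$. Since $\varphi_a$ is odd, applying it to the singular values of $A$ gives a linear combination $\varphi_a(A)$ of the matrices $(AA^T)^iA$, $i\le l$.

**Algorithm 1** Block Krylov iteration for an arbitrary layout

**Require:** distributed integer matrix $A$, rank $k$, accuracy $\varepsilon$

1. Using shared random bits, form $S\in\mathbb Z^{n\times k}$ by rounding $n^3$ times a standard Gaussian matrix. Stop with failure if an entry exceeds $n^4$ in absolute value.
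2. Compute $K_i=(AA^T)^iAS$ and $A^TK_i$ for $0\le i\le l$ exactly, with one reduction and one broadcast per product.
3. Compute locally the $k$th singular value $\hat\sigma$ of the projection of $A$ onto the span of the $K_i$.
4. If $\hat\sigma>0$, return a basis of the range of $\varphi_{\hat\sigma/\beta}(A)S$. Otherwise return a basis of a $k$-dimensional space containing the range of $K_0$.

**Ensure:** orthonormal $Q\in\mathbb R^{n\times k}$

*Proof of Theorem 1(c).* Each product costs at most $2\lceil\log_2P\rceil$ steps on a fully connected machine and $2\Delta$ steps on a network. A message contains $nk$ integers of $O(l\log n)$ bits, which is fewer than $n^{2-\eta}$ bits in total. It remains to prove the accuracy.

Write $\sigma_i=\sigma_i(A)$. Express $S$ in the basis of right singular vectors as $[S_1;S_2]$, with $S_1$ square. Standard Gaussian estimates give $\|S_2S_1^{-1}\|\le n^2$ with probability $1-o(1)$. If $\sigma_k=0$, then $K_0$ spans the range of $A$ and the answer is exact. Assume from now on that $\sigma_k>0$.

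The function $\chi(t)=\operatorname{arccosh}(e^t)$ is concave. It satisfies $\chi(t)\le2t\chi'(t)$, since $\sqrt t\,\chi'(t)$ increases. For $1\le x\le\beta^3$, it follows that $\operatorname{arccosh}(\beta x)-\operatorname{arccosh}(x)\ge\alpha/10$, and so $p_{2l}(\beta x)\ge n^5p_{2l}(x)$.

Let $a\in[\sigma_k/\beta^3,\sigma_k/\beta]$, and let $Q$ span the range of $\varphi_a(A)S$. In the basis of left singular vectors, this is the range of $[I;Z]$, where $|Z_{ji}|\le n^2|\varphi_a(\sigma_j)|/\varphi_a(\sigma_i)$ for $i\le k<j$. Hence

$$|Z_{ji}|\le n^{-3}\sigma_j/\sigma_i\qquad\text{if }\sigma_j\le a\text{ or }\sigma_i\ge\beta\sigma_k.\tag{22}$$

A unit vector in this range has norm at most $n^{-2}$ on the coordinates with $\sigma_j\le a$. Therefore

$$\sigma_k(A_k)\ge a/\beta.\tag{23}$$

Let $q=k$ if $\sigma_{k+1}\le a$. Otherwise, let $q$ be the number of singular values that are at least $\beta\sigma_k$. In both cases $\sigma_{q+1}\le\beta^4\sigma_{k+1}$. By (22), applying $I-QQ^T$ to the rank-$q$ truncated singular value decomposition of $A$ leaves a matrix of norm at most $n^{-2}\sigma_{k+1}$. This gives

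$$\|A-A_k\|\le(\beta^4+n^{-2})\sigma_{k+1},\qquad\sigma_i(A_k)\ge(1-n^{-2})\sigma_i\quad(i\le q).$$

For $q<i\le k$, (23) gives $\sigma_i(A_k)\ge\sigma_k/\beta^4\ge\sigma_i/\beta^5$. So (1) and (2) hold for every $a$ in the stated interval.

Finally, (23) with $a=\sigma_k/\beta$ shows that $\sigma_k/\beta^2\le\hat\sigma\le\sigma_k$. The value $\hat\sigma/\beta$ used by the algorithm therefore lies in that interval. □

## 6 Conclusion

In the range of Theorem 1, the latency of low rank approximation is, up to a constant, the number of Krylov iterations times the cost of a global reduction. No choice of balanced layout, reduction tree or local operator improves this order.

Several cases remain open. We have not optimized $c$, and the theorem does not determine the latency when $P>n^c$ or $\varepsilon>P^c$. Replication is covered only when the contents of any two processors are equal or disjoint, since partial overlaps destroy the conditional independence used in Section 3.3. The lower bound also concerns computing a subspace, and does not address algorithms that only estimate singular values.

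## References

[1] H. Al Daas, G. Ballard, L. Grigori, M. T. Hussain, S. Kumar, M. M. Rahman, and K. Rouse. Communication lower bounds and algorithms for sketching with random dense matrices. arXiv:2603.20966, 2026.

[2] J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 33, 2005.

[3] A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. *FOCS*, 2023.

[4] G. Ballard, J. Demmel, O. Holtz, and O. Schwartz. Minimizing communication in numerical linear algebra. *SIAM J. Matrix Anal. Appl.*, 32, 2011.

[5] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 234, 2023.

[6] L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.*, 21, 2020.

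[7] M. Beaupère and L. Grigori. Communication avoiding low rank approximation based on QR with tournament pivoting. hal-02947991v2, 2021.

[8] C. Boutsidis, D. P. Woodruff, and P. Zhong. Optimal principal component analysis in distributed and streaming models. *STOC*, 2016.

[9] D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158, 1988.

[10] M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[11] J. W. Demmel, L. Grigori, M. Gu, and H. Xiang. Communication avoiding rank revealing QR factorization with column pivoting. *SIAM J. Matrix Anal. Appl.*, 36, 2015.

[12] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory*, 68, 2022.

[13] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 176, 2020.

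[14] M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 17, 1996.

[15] P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.

[16] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 121, 1999.

[17] C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NIPS*, 2015.

[18] A. Saade, F. Krzakala, and L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *NIPS*, 2014.

[19] J. W. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.*, 13, 1985.

[20] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[21] E. Solomonik, E. Carson, N. Knight, and J. Demmel. Trade-offs between synchronization, communication, and computation in parallel linear algebra computations. *ACM Trans. Parallel Comput.*, 3, 2016.

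[22] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

[23] S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory*, 56, 2010.

[24] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.
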